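# THE MINIMUM SIZE OF A SMOOTH TRANSFORMATION OF ASYMMETRIC INTO SYMMETRIC TRAVELING SALESMAN PROBLEMS

Claude

*Autonomous unpublished manuscript*

We prove that, for all sufficiently large $n$, the smallest affine transformation of the asymmetric traveling salesman problem on $n$ cities into one symmetric problem has exactly $2n-1$ nodes. The same holds for transformations that are merely differentiable at the all-ones weight matrix.

Traveling salesman problem, transformations, polytopes

## 1. Introduction

Algorithms for the symmetric traveling salesman problem (TSP) are often applied to asymmetric instances after a transformation. The price is a larger number of nodes, and one would like to know the lowest possible price.

The reduction in Karp [6], due to Tarjan, uses $3n$ nodes for $n$ cities. Jonker and Volgenant [5] proved that $2n$ nodes suffice and remarked that one more can be saved. Their doubling is still in use, see e.g. [7]. An affine transformation presents the asymmetric TSP polytope as the image of a face of the symmetric one, a relation studied in [10] and [8]. Comparing dimensions gives a lower bound of about $\sqrt2\,n$ nodes, and we have found no better published bound. Exact bounds exist for certain gadgets [3], but a face need not consist of gadgets, and faces of TSP polytopes can be very complicated [2].

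We will strengthen the theorem of [5] to an exact result: for large $n$, $2n-1$ nodes are necessary as well as sufficient, for every transformation that is differentiable at the all-ones matrix. The construction is that of [5]. The lower bound is the new part.

Section 2 defines the transformations. In Sections 3 and 4 we show that almost all cities must be doubled. Section 5 develops an exchange technique, with which Section 6 accounts for the remaining cities exactly. We close with some remarks.

## 2. Transforming with $2n-1$ nodes

We speak of *cities*, *arcs* and *tours* in the asymmetric problem, and of *nodes*, *edges* and *cycles* (always Hamiltonian) in the symmetric one. Let $J$ be the weight matrix in which all arcs have weight 1.

A *smooth transformation of size $m$* assigns to each $C$ near $J$ a symmetric $m\times m$ matrix $\tilde C$ with

$$\operatorname{opt}(\tilde C)=\operatorname{opt}(C)+r(C),\tag{1}$$

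where $r$ and the entries of $\tilde C$ are differentiable at $J$. It is *affine* if they are affine functions of $C$. Edges may be forbidden, since near $J$ a large constant serves as $\infty$. We assume nothing about running time or about the way a tour is recovered.

Size $2n-1$ is attained as follows [5]. Take a node $z$ for city $n$, and nodes $i^-,i^+$ for each $i<n$. Give $i^-i^+$ weight $-M$, with $M$ large. Give $i^+j^-$ ($i\ne j$), $i^+z$ and $zj^-$ the weights $c_{ij}$, $c_{in}$ and $c_{nj}$, and forbid all other edges. An optimal cycle contains every $i^-i^+$. Counting degrees then shows that $z$ has one neighbor of each sign. So the cycle describes a tour, and (1) holds with $r=-(n-1)M$.

Now consider any smooth transformation. Let $w_e$ and $\lambda_e$ be the value and the gradient at $J$ of the weight of edge $e$, and let $\lambda_0=-\nabla r(J)$. The gradients are $n\times n$ matrices. For an edge set $S$ put

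$$w(S)=\sum_{e\in S}w_e,\qquad \pi(S)=\lambda_0+\sum_{e\in S}\lambda_e .$$

Let $F$ be the set of cycles of least $w$-weight. The one-sided derivative of (1) at $J$ in a direction $D$ gives $\min_{H\in F}\langle\pi(H),D\rangle=\operatorname{opt}(D)$. Identify tours with their 0-1 matrices, and let $P_n$ be their convex hull. As $D$ is arbitrary,

$$\operatorname{conv}\pi(F)=P_n.\tag{2}$$

The lower bound uses only (2). We may *add potentials*, that is, add $p(u)+p(v)$ to every $w_{uv}$, or do the same with matrices to every $\lambda_{uv}$ and adjust $\lambda_0$. This changes neither $F$ nor the values of $\pi$ on cycles.

We need two facts about $P_n$.

**(P1)** For $n\ge3$ its affine hull consists of the matrices with zero diagonal and all row and column sums 1. Its dimension is $n^2-3n+1$ [4].

**(P2)** Different tours share at most $n-3$ arcs. So a point of $P_n$ with $n-2$ entries equal to 1 is a tour. Also, if $T$ is a tour and $T+\Delta\in P_n$ with $\Delta\neq0$, then $\Delta$ has at least three negative entries, all on arcs of $T$.

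## 3. Lifting the tours

From here on, suppose that (2) holds with $m\le 2n$ for infinitely many $n$. Asymptotic notation refers to these $n$, and we pass to subsequences when convenient. "Almost all" means a fraction $1-o(1)$.

Choose numbers $\omega_e$ that give different cycles different sums. By (2), each tour $T$ equals $\pi(H)$ for some $H\in F$. The *lift* of $T$ is the $H$ of least $\omega$-weight among these, with an arbitrary fixed direction. Directed edges are called *darts*.

A set of $s$ darts of a lift is *free* there if the tours whose lifts contain these darts in the same cyclic order have at most $s$ arcs in common. For $s=2$ this does not depend on the lift. A tour is *$s$-ordinary* if at most $n^{s-1/2}$ of the $s$-sets in its lift are not free.

There are at most $m^{2s}$ cyclically ordered $s$-sets, and one that is not free occurs only for tours containing $s+1$ particular arcs. Markov's inequality therefore gives:

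**Lemma 1.** *Fix $s\ge2$. If a random tour contains any $s+1$ given arcs with probability $O(n^{-s-1})$, then it is $s$-ordinary with probability $1-o(1)$.*

### 3.1. Exchanging two darts

Let $a,b,c,d$ be distinct nodes. Suppose the lift of $T$ contains $a\to b$ and $c\to d$, while another lift contains $a\to c$ and $b\to d$. Interchanging the two pairs is a 2-opt move in each lift. The total weight is unchanged, so both new cycles lie in $F$.

Put $\Delta=\lambda_{ac}+\lambda_{bd}-\lambda_{ab}-\lambda_{cd}$. If $\Delta=0$, one new cycle has the same image as the old one and smaller $\omega$-weight, which is impossible. By (P2), $\Delta$ has three negative entries on arcs of $T$. The same arcs serve for every $T$ whose lift contains the first pair. Hence:

**Lemma 2.** *If $a,b,c,d$ are distinct and $\{a\to b,\ c\to d\}$ is a free pair, then no lift contains both $a\to c$ and $b\to d$.*

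### 3.2. Selecting compatible darts

We next pass to a family of tours in which most darts can occur together. The idea is a combinatorial form of the conditioning used in correlation rounding [1].

Let $\mathcal T_0$ be a nonempty family of 2-ordinary tours, and put $\eta=1/(n\log^3n)$. Start with $\mathcal T=\mathcal T_0$ and with the set $G$ of all darts. Repeat the following step as long as possible.

Find $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge e^{-\log^2n}|\mathcal T|$, and at least $n^2/\log n$ darts of $G$ that each lie in less than a fraction $\eta$ of the lifts of $\mathcal T'$. Delete these darts from $G$. Replace $\mathcal T$ by those members of $\mathcal T'$ whose lifts contain at most $8\eta n^2$ of them. At least half of $\mathcal T'$ qualifies.

There are at most $4\log n$ steps. So at the end $|\mathcal T|\ge e^{-O(\log^3n)}|\mathcal T_0|$, and each lift of $\mathcal T$ has $O(n/\log^2n)$ darts outside $G$.

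Fix $s$ and choose darts of $G$ one at a time. Since no further step is possible, all but $o(n^{2s})$ of the $s$-tuples lie in at least a fraction $\eta^s$ of the lifts of $\mathcal T$. Suppose that in each of these lifts only $O(n^{s-1/2})$ tuples fail some condition. By double counting, only $O(n^{s-1/2}\eta^{-s})=o(n^{2s})$ of the frequent tuples fail it in every lift that contains them. We apply this to the conditions of freeness in (b) below.

Let $p(a,d)$ count the paths $a\to b\to d$ in $G$. The case $s=2$ and Lemma 2 give $\sum p(a,d)^2=o(n^4)$. By Cauchy–Schwarz, the in- and outdegrees in $G$ satisfy $\sum_z d^-(z)d^+(z)=\sum p(a,d)=o(n^3)$, and then $\sum_z\min(d^-(z),d^+(z))=o(n^2)$. Put $z$ in $U$ if $d^+(z)\ge d^-(z)$, and in $W$ otherwise. We obtain:

**Lemma 3.** *For every nonempty family $\mathcal T_0$ of 2-ordinary tours there are $\mathcal T\subseteq\mathcal T_0$ with $|\mathcal T|\ge e^{-o(n)}|\mathcal T_0|$, a set $G$ of darts, and a partition $U,W$ of the nodes, such that:*

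*(a) Each lift of $\mathcal T$ has $o(n/\log n)$ darts outside $G$.*

*(b) All but $o(n^4)$ pairs from $G$ are free pairs of a lift. If $s\ge3$ is fixed and the tours of $\mathcal T_0$ are $s$- and $(s-1)$-ordinary, then all but $o(n^{2s})$ of the $s$-tuples from $G$ lie in a lift in which they and their $(s-1)$-subsets are free.*

*(c) All but $o(n^2)$ darts of $G$ go from $U$ to $W$.*

### 3.3. Discarding few darts

A space $V$ of matrices has a *pivot set*: a set of $\dim V$ positions whose entries determine a member of any given coset of $V$. We also note that there are at most $2^mm^t$ sets of at most $t$ darts with distinct tails, and likewise for arcs.

Suppose that the family in Lemma 3 has $|\mathcal T|\ge n!\,e^{-O(n)}$. Let $B$ be a set of $o(n^2)$ positions, fix $\gamma>0$, and put $t=\lceil\gamma n\rceil$. The number of tours with at least $t$ arcs in $B$ is at most

$$\binom{|B|}{t}(n-t)!\le n!\left(\frac{e^2|B|}{tn}\right)^t=o(|\mathcal T|).$$

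Now let $G_1\subseteq G$ with $|G\setminus G_1|=o(n^2)$, and let $B$ be a pivot set for the span of the $\lambda_e$ with $e\in G\setminus G_1$. A tour is determined by its arcs in $B$ and the darts of its lift outside $G\setminus G_1$. So at most $n^{(1-\gamma+o(1))n}=o(|\mathcal T|)$ members of $\mathcal T$ have fewer than $t$ arcs in $B$ and at most $(1-2\gamma)n$ darts in $G_1$. As $\gamma$ is arbitrary, we have:

**Lemma 4.** *In Lemma 3, let $|\mathcal T|\ge n!\,e^{-O(n)}$.*

*(a) Given $o(n^2)$ positions, almost all tours of $\mathcal T$ use $o(n)$ of them.*

*(b) If $G_1\subseteq G$ and $|G\setminus G_1|=o(n^2)$, almost all lifts of $\mathcal T$ have at least $n-o(n)$ darts in $G_1$.*

## 4. Recovering the doubled cities

By Lemma 1 there is $s_0(n)\to\infty$ such that at least half of all tours are $s$-ordinary for every $s$ with $2\le s\le s_0(n)$. Apply Lemma 3 to these tours, and keep the resulting $\mathcal T,G,U,W$ from now on. Then $|\mathcal T|\ge n!\,e^{-o(n)}$.

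### 4.1. The sizes of $U$ and $W$

By Lemma 3(a), some $n!\,e^{-o(n)}$ members of $\mathcal T$ have the same darts outside $G$. They are distinguished by their arcs in a pivot set $B$ for the span of the $\lambda_e$, $e\in G$.

Suppose $|B|\le(1-\gamma)n^2$ for a fixed $\gamma>0$. A uniformly random tour has on average at least $\gamma n-1$ arcs outside $B$, and transposing two cities changes this number by at most four. By the bounded differences inequality for permutations [9], only a fraction $e^{-\Omega(n)}$ of all tours have fewer than $\gamma n/2$ arcs outside $B$. The other tours meet $B$ in at most $n^{(1-\gamma/2+o(1))n}$ different sets. This is a contradiction.

So $G$ contains $(1-o(1))n^2$ darts with linearly independent $\lambda_e$. By Lemma 3(c), $|U||W|\ge(1-o(1))n^2$. Since $m\le2n$, both $U$ and $W$ have $n+o(n)$ nodes, and this independent set contains almost all darts from $U$ to $W$. In the rest of this section all darts go from $U$ to $W$.

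Let $\Gamma$ be a set of $t\ge3$ such darts in a lift $H$. Then $H-\Gamma$ consists of $t$ paths from $W$ to $U$. A matching of the tails of $\Gamma$ with its heads closes these paths to a cycle exactly when it is a tour on the $t$ paths. We call it a *rematching*. The rematchings depend only on $\Gamma$ and its cyclic order.

Call an edge that joins the two ends of one path a *loop*. Let $L(\Gamma)$ be the span of the differences of rematchings. By (P1) it has dimension $t^2-3t+1$. It consists of all vectors on the tail–head edges that vanish on the loops and sum to zero at every node. In particular it contains each *rectangle* $uv+u'v'-uv'-u'v$ that avoids the loops.

### 4.2. The weights

Choose six random nodes in $U$ and six in $W$. With probability $1-o(1)$, each of the $6!$ matchings between them lies in a lift. Let $\Gamma$ be a heaviest one. No rematching is lighter, since the lift is in $F$, so $w$ vanishes on $L(\Gamma)$.

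Take the first two chosen nodes of $U$, and split the six nodes of $W$ into three pairs in a fixed way. One of the three resulting rectangles avoids the loops. If $\rho$ is the fraction of all rectangles on which $w\ne0$, Jensen's inequality now gives $\rho^3=o(1)$.

So there are $u_0,v_0$ with $w_{uv}=w_{uv_0}+w_{u_0v}-w_{u_0v_0}$ for almost all $(u,v)$. After adding potentials, $w=0$ on almost all edges between $U$ and $W$.

### 4.3. The gradients

For darts $e=uv$ and $f=u'v'$ write

$$\delta(e,f)=\lambda_{uv}+\lambda_{u'v'}-\lambda_{uv'}-\lambda_{u'v}.$$

Let $E_{ij}$ be a matrix unit. For arcs $\alpha=(i,j)$ and $\alpha'=(i',j')$ with $i\ne i'$ and $j\neq j'$, write

$$[\alpha,\alpha']=E_{ij}+E_{i'j'}-E_{ij'}-E_{i'j}.$$

Fix a large $s$ and choose a set $\Gamma$ of $s$ random darts. With probability $1-o(1)$ they are disjoint, all $s^2$ tail–head edges have weight zero and independent gradients, and $\Gamma$ lies in the lift of a tour $T$ as in Lemma 3(b).

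Let $\Gamma'\subseteq\Gamma$ have size $t\in\{s-1,s\}$. Let $I(\Gamma')$ be the set of positions at which some rematching of $\Gamma'$ decreases $\pi$. In any lift that contains $\Gamma'$ in the same order, all rematchings give members of $F$. So $I(\Gamma')$ is contained in all the corresponding tours, and freeness gives $|I(\Gamma')|\le t$.

The rematched versions of the lift of $T$ map into the face of $P_n$ on which the arcs of $T\setminus I(\Gamma')$ equal 1. This face is a copy of $P_{|I(\Gamma')|}$, and $\lambda$ is injective on $L(\Gamma')$. Comparing dimensions shows that $|I(\Gamma')|=t$ and that $\lambda(L(\Gamma'))$ is the whole direction space of the face.

For $g\in\Gamma$ we have $I(\Gamma-g)\subseteq I(\Gamma)$, so $I(\Gamma-g)=I(\Gamma)-\alpha_g$ for one arc $\alpha_g$. The spaces $L(\Gamma-g)$ are distinct, and hence so are the arcs $\alpha_g$.

Let $e,f$ be at distance at least 3 in the cyclic order of $\Gamma$. Their rectangle lies in $L(\Gamma-g)$ for every $g\ne e,f$. So $\delta(e,f)$ is supported in the rows and columns of $I(\Gamma)$, but vanishes in the row and column of each such $\alpha_g$. It is nonzero and has zero row and column sums. Therefore $\delta(e,f)=\theta[\alpha_e,\alpha_f]$ for some $\theta\ne0$.

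To find the sign, let $g,h$ be the successors of $e,f$ in $\Gamma$. Swapping the heads of $e,f$ and also those of $g,h$ is a rematching. So $T-\delta(e,f)-\delta(g,h)\in P_n$. Its entry at $\alpha_e$ is $1-\theta$, whence $\theta>0$.

We may choose the lift as a function of the unordered set $\Gamma$. Then the first four darts chosen are pairwise at distance at least 3 with probability $1-O(1/s)$. Since $s$ is arbitrary, almost all quadruples $(e_1,\dots,e_4)$ have the following property: there are arcs $\alpha_1,\dots,\alpha_4$, with distinct tails and distinct heads, such that $\delta(e_a,e_b)$ is a positive multiple of $[\alpha_a,\alpha_b]$ whenever $a\ne b$.

Fix $e_3,e_4$ for which this holds for almost all $(e_1,e_2)$. Let $\alpha(e)$ be the position at which both $\delta(e,e_3)$ and $\delta(e,e_4)$ are positive; it exists and is unique for almost all $e$. Then almost all pairs $(e,f)$ are *regular*, meaning that $\delta(e,f)$ is a positive multiple of $[\alpha(e),\alpha(f)]$.

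Choose $u_0,v_0$ such that $(uv,u_0v_0)$ and $(uv_0,u_0v)$ are both regular for almost all $(u,v)$. Their $\delta$'s are opposite. So if $\alpha(u_0v_0)=(i_0,j_0)$ and $\alpha(uv)=(i,j)$, then

$$\{\alpha(uv_0),\alpha(u_0v)\}=\{(i,j_0),(i_0,j)\}.$$

Which of the two assignments holds is determined by $u$ alone, and also by $v$ alone. So one of them holds for almost all $(u,v)$. By interchanging $U$ and $W$ and reversing all lifts if necessary, we may assume $\alpha(uv_0)=(i,j_0)$. Thus $i=i(u)$ and $j=j(v)$, and for almost all $(u,v)$

$$\delta(uv,u_0v_0)=\theta_{uv}\,[(i(u),j(v)),(i_0,j_0)],\qquad\theta_{uv}>0.\tag{3}$$

For almost all pairs $uv,u'v'$, four applications of (3) show that $\delta(uv,u'v')$ has the entries $\theta_{uv}$ at $\alpha(uv)$ and $\theta_{u'v'}$ at $\alpha(u'v')$. By regularity these are equal. So almost all $\theta_{uv}$ have one value $\theta$. After adding potentials, (3) becomes $\lambda_{uv}=\theta E_{i(u)j(v)}$.

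These matrices still span $(1-o(1))n^2$ dimensions, because potentials account for at most $m$. So both $i(\cdot)$ and $j(\cdot)$ take $n-o(n)$ values. For each common value choose one preimage in $U$ and one in $W$. Call $i^+j^-$ *standard* if $i\ne j$, its weight is zero and its gradient is $\theta E_{ij}$, where $i^+$ and $j^-$ are the chosen preimages. Discarding the $o(n)$ cities that miss many standard edges, we get:

**Lemma 5.** *After adding potentials, there are $\theta>0$ and $n-o(n)$ core cities $i$, each with its own out-port $i^+\in U$ and in-port $i^-\in W$, such that every port is joined by standard edges to all but $o(n)$ ports of the opposite sign.*

## 5. Completing partial solutions

### 5.1. Tours in a dense digraph

We use a standard switching count. Let a digraph on $s$ vertices miss $o(s)$ arcs into and out of each vertex. Let $N_t$ count the tours of the complete digraph that use exactly $t$ missing arcs. At least half of all tours have $t\le t_0$, for some $t_0=o(s)$.

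Take such a tour and an arc $xy$ in it. Deleting $xy$ and two more arcs, we can reconnect the three paths in the other cyclic order. For at least $s^2/3$ choices, the two further arcs and the three new arcs all belong to the digraph. Given the result and $xy$, there are at most $s$ ways back.

Taking $xy$ missing gives $tN_t\le3sN_{t-1}$ for $1\le t\le t_0$, so $N_0\ge\frac12(s-1)!\,e^{-3s}$. Taking $t=0$ shows that $xy$ lies in at most a fraction $3/s$ of the tours of the digraph. We can contract $xy$ and repeat. Thus:

**Lemma 6.** *Such a digraph has at least $s!\,e^{-O(s)}$ tours, and any $t\le3$ given arcs lie in a fraction $O(s^{-t})$ of them.*

### 5.2. Frames

A *frame* is a system of at least $n/2$ disjoint paths covering all nodes, such that all ends are ports and half of the ends are out-ports. A one-node path counts as two ends. A path is *proper* if its ends have opposite signs, so the two improper types are equally numerous. A *completion* is a set of standard edges that makes the frame a cycle.

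Every frame has a completion, and it can avoid any one given standard edge. Indeed, by Lemma 5 we can join improper paths of opposite types in pairs until only $o(n)$ remain. There are then at least $n/4-o(n)$ proper paths. Join the remaining improper paths in pairs, using a new proper path as a connector for each pair. Finally apply Lemma 6 to the digraph whose vertices are the paths.

Since standard edges have weight zero, no frame is lighter than the cycles in $F$. Call a frame $S$ *optimal* if it has the same weight as they do. All its completions then give members of $F$. Hence $\pi(S)\ge0$, because a completion can avoid contributing to any given position.

If the lift of $T$ has at least $n/2$ standard edges, deleting them leaves an optimal frame $S_T$. From $\pi(S_T)\ge0$ we get

$$i^+j^-\text{ is a standard edge of the lift}\ \Longrightarrow\ (i,j)\in T.\tag{4}$$

We can now show that $\theta=1$. Let $G_1$ consist of the standard darts of $G$, and let $B$ be a pivot set for the span of the gradients of the $o(n^2)$ other darts of $G$. By Lemma 4, almost all $T\in\mathcal T$ have $S_T$ defined and have $o(n)$ arcs in $B$. The matrix $\pi(S_T)$ vanishes outside $T$ and has entries $1$ or $1-\theta$ on $T$. It is determined by its entries in $B$ and the darts of $S_T$ outside $G$. So it takes only $n^{o(n)}$ values on these tours. If $\theta\neq1$, its support would be $T$, which is impossible.

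Consequently, for an optimal frame $S$, row $i$ of $\pi(S)$ has sum 1 minus the number of ends at $i^+$. Column $i$ has sum 1 minus the number of ends at $i^-$. For a city outside the core both sums are 1.

Suppose further that $S$ has $t\ge0.9n$ paths and that $\pi(S)$ is integral. Then $\pi(S)$ is a tour with $t$ arcs deleted. It consists of $t$ directed paths, of which at least $0.8n$ are single cities. The ends of $S$ are the in-ports of their first cities and the out-ports of their last cities.

Let one of these directed paths run from $b$ to $a$, and suppose that $b^-$ and $a^+$ lie on different paths of $S$. Choose a single city $c$ with neither port on those two paths, such that $a^+c^-$ and $c^+b^-$ are standard. Adding these edges gives an optimal frame whose image contains a subtour. Any completion then contradicts (2). We have shown:

**Lemma 7.** *We have $\theta=1$. Every optimal frame $S$ has $\pi(S)\ge0$, with the row and column sums given above. If $S$ also has at least $0.9n$ paths and $\pi(S)$ is integral, then all paths of $S$ are proper, and each maximal path of $\pi(S)$ from $b$ to $a$ (possibly $b=a$) corresponds to a path of $S$ from $b^-$ to $a^+$.*

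### 5.3. The number of standard edges in a lift

We will use tours from an exponentially small family, so an "almost all" statement about standard edges is not enough.

Fix $\varepsilon,K>0$. Suppose that at least $n!\,e^{-Kn}$ 2-ordinary tours have lifts with fewer than $(1-\varepsilon)n$ standard edges. Apply Lemma 3 to them, obtaining $G',U',W'$.

Consider pairs of darts of $G'$, with $a\to c$ inside $U$ and $b\to d$ inside $W$. Apart from $o(n^4)$ exceptions, such a pair lies in a lift, and $\{a\to b,\ c\to d\}$ is free by Section 4.1 and Lemma 3(b). By Lemma 2 there are only $o(n^4)$ such pairs in all. So $G'$ has $o(n^2)$ darts inside one of $U,W$, say $U$; the other case is symmetric.

Let $G_1$ consist of the darts of $G'$ from $U'$ to $W'$ that are standard or lie inside $W$. By Lemma 4(b), one of the supposed lifts has at least $n-o(n)$ darts in $G_1$. They are disjoint, since they go from $U'$ to $W'$. If $p$ are standard and $q$ lie inside $W$, then

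$$p+q\ge n-o(n),\qquad p+2q\le|W|=n+o(n).$$

So $p\ge n-o(n)$, a contradiction.

We may therefore let $\varepsilon\to0$ and $K\to\infty$ slowly with $n$. Call a tour *good* if its lift has at least $(1-\varepsilon)n$ standard edges.

**Lemma 8.** *There are $\varepsilon(n)\to0$ and $K(n)\to\infty$ such that at most $n!\,e^{-Kn}$ 2-ordinary tours are not good.*

### 5.4. The other edges of a lift

For each port $p$, list the $\lceil\varepsilon n\rceil+2$ lightest edges from $p$ to ports of the same sign. Let $E'$ consist of the listed edges and all nonstandard edges that do not join two ports of the same sign. Then $|E'|=o(n^2)$.

Let $T$ be good, and suppose $S_T$ has an edge $pp'\notin E'$. Say $p,p'$ are in-ports; for out-ports interchange rows and columns. By Lemma 7 the path through $pp'$ is proper. Name the nodes so that, after deleting $pp'$, the node $p$ is in the piece that contains the out-port end.

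At most $\varepsilon n$ in-ports are not ends of $S_T$. So the list of $p$ contains an edge $pv$ with $v$ an end of another path. The frame $S'=S_T-pp'+pv$ is no heavier than $S_T$, so it is optimal. It has improper paths, so $\pi(S')$ is not integral, by Lemma 7.

The matrix $\Delta=\lambda_{pv}-\lambda_{pp'}=\pi(S')-\pi(S_T)$ has zero row sums. If it had at most two negative entries, it would vanish outside two rows. A completion of $S'$ would then map to a tour, by (P2), and $\pi(S')$ would be integral. So $\Delta$ has at least three negative entries. They lie on arcs of $T$, since $\pi(S')\ge0$.

There are $o(n^3)$ choices of $p,p',v$. For each one where $\Delta$ has three negative entries, declare three such positions a *forbidden triple*. This gives:

**Lemma 9.** *There are a set $E'$ of $o(n^2)$ edges and $o(n^3)$ forbidden triples of arcs such that $S_T\subseteq E'$ for every good tour $T$ that contains no forbidden triple.*

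## 6. Counting the remaining nodes

Assume now that $m\le2n-2$. Let $V$ be the span of the $\lambda_e$ with $e\in E'$, and let $B$ be a pivot set for $V$.

Let $X$ consist of the cities outside the core and the cities whose row or column contains more than $\sqrt{|B|}$ positions of $B$. Then $k=|X|=o(n)$. Let $Y$ be the set of nodes that are not ports of cities outside $X$. Then

$$|Y|=m-2(n-k)\le2k-2.\tag{5}$$

In particular $k\ge1$. We will construct a tour whose lift contradicts (5).

### 6.1. Choosing possible neighbors for $X$

Split the cities outside $X$ into two nearly equal sets $N_1,N_2$. For a node $x$, let $\varphi(x)$ be a city $b\in N_1$ with $b^-\ne x$ that minimizes $w_{xb^-}$. Let $\psi(x)$ be a city $a\in N_2$ with $a^+\ne x$ that minimizes $w_{xa^+}$. A city $c\notin X$ *points at* those of the four cities $\varphi(c^\pm),\psi(c^\pm)$ that differ from $c$.

Mark each city with probability $1/2$, and keep the marked cities that point at no marked city. All but $O(n)$ pairs in $N_1\times N_2$ are kept with probability at least $2^{-10}$. So there are $Z_1\subseteq N_1$ and $Z_2\subseteq N_2$, both of size $\Omega(n)$, such that no city of $Z_1\cup Z_2$ points at another.

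Remove $\varphi(y)$ and $\psi(y)$ from these sets for all $y\in Y$. Then, for each $y\in Y$ in turn, choose $a(y)\in Z_2$ minimizing $w_{ya^-}$ and $b(y)\in Z_1$ minimizing $w_{yb^+}$, and remove these two cities as well. The sets still have size $\Omega(n)$.

For $y\in Y$, $a\in Z_2$ and $b\in Z_1$ consider the matrices

$$\lambda_{y\,a(y)^-}-\lambda_{ya^-}\qquad\text{and}\qquad\lambda_{y\,b(y)^+}-\lambda_{yb^+}.\tag{6}$$

Whenever one of them has at least two negative entries, declare two such positions a *forbidden pair*. There are $O(n|Y|)=o(n^2)$ forbidden pairs.

### 6.2. Choosing the tour

We choose $T$ in two stages. First, for each $i\in X$ in turn, choose $(b_i,a_i)\in Z_1\times Z_2$ uniformly among the pairs that use no earlier chosen city and have $b_i^+a_i^-$ standard. Each step has $\Omega(n^2)$ options. Let $A$ be the set of the $2k$ arcs $(b_i,i)$ and $(i,a_i)$. Second, choose $T$ uniformly among the tours that contain $A$ and have no other arc in $B$.

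After contracting $A$, Lemma 6 applies to the second stage. So any $t\le3$ given arcs lie in $T$ with probability $O(n^{-t})$. Also, each single tour has probability at most $O(n^{-2})^k\,e^{O(n)}/(n-2k)!\le e^{O(n)}/n!$.

By Lemmas 1, 8 and 9, with probability $1-o(1)$ the tour $T$ is good, contains no forbidden pair or triple, and satisfies $\pi(S_T)\in\lambda_0+V$.

Condition on the first stage. The members of $\lambda_0+V$ that vanish on $B\setminus A$ form an affine space of dimension at most $2k$, if there are any. In the event just described, $\pi(S_T)$ is one of them. Delete the rows and columns of $X$ from these matrices. The results span a space of dimension at most $2k+1$, and we fix a pivot set $B'$ for it.

By Lemma 6, $T$ avoids $B'$ with conditional probability $1-O(k/n)=1-o(1)$. In that case $\pi(S_T)$ vanishes on $B'$, and hence everywhere outside the rows and columns of $X$.

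Fix a tour with all these properties. Each of its $n-2k$ arcs outside $A$ is represented by a standard edge of its lift. Delete these edges. What remains is an optimal frame $S$ with $\pi(S)=A$.

By Lemma 7, $S$ has a path $R_i$ from $b_i^-$ to $a_i^+$ for each $i\in X$. It also has a path from $c^-$ to $c^+$ for each city $c$ not met by $A$. The nodes that are not ends of $S$ are the $b_i^+$, the $a_i^-$, and the nodes of $Y$.

### 6.3. The shape of $R_i$

Let $x$ be the neighbor of $b_i^-$ on $R_i$, and suppose $c=\varphi(x)\ne b_i$. Since $c\in N_1$, the port $c^-$ is an end of another path. So $S-xb_i^-+xc^-$ is a frame, no heavier than $S$, and thus optimal. It has two ends at $b_i^-$, so column $b_i$ of its image has sum $-1$. This contradicts Lemma 7.

Hence $\varphi(x)=b_i$, and so $x\notin Y$. The other candidates for $x$ are all ports of cities in $Z_1\cup Z_2$, and none of these cities points at $b_i$. So $x=b_i^+$. In the same way, the neighbor of $a_i^+$ is $a_i^-$.

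As this holds for every $i$, each $R_i$ has the form

$$b_i^-,\ b_i^+,\ (\text{nodes of }Y),\ a_i^-,\ a_i^+ .$$

At least one node of $Y$ occurs. Otherwise the lift would contain the standard edge $b_i^+a_i^-$, contrary to (4). By (5), at least two of the paths contain exactly one node of $Y$. Write them as

$$R_i=b^-\,b^+\,y\ a^-\,a^+,\qquad R_j=d^-\,d^+\,z\ c^-\,c^+ .$$

### 6.4. The last exchange

Put $a'=a(y)$, $b'=b(y)$, $c'=a(z)$ and $d'=b(z)$. These are distinct cities not met by $A$, so each has its own path in $S$.

The frame $S-ya^-+ya'^-$ is no heavier than $S$, by the choice of $a(y)$. So it is optimal, and $w_{ya'^-}=w_{ya^-}$. By Lemma 7, the matrix $\lambda_{ya'^-}-\lambda_{ya^-}$ has zero row sums. Its column sums are $-1$ at $a$, $1$ at $a'$ and zero elsewhere, and its negative entries lie on arcs of $T$.

This matrix is one of those in (6), and $T$ contains no forbidden pair. So it has just one negative entry, necessarily at $(i,a)$, and it equals $E_{ia'}-E_{ia}$. The other three edges at $y$ and $z$ are treated alike. Each of the following replacements therefore preserves $w$:

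| old edge | new edge | change in $\pi$ |
|---|---|---|
| $ya^-$ | $ya'^-$ | $E_{ia'}-E_{ia}$ |
| $yb^+$ | $yb'^+$ | $E_{b'i}-E_{bi}$ |
| $zc^-$ | $zc'^-$ | $E_{jc'}-E_{jc}$ |
| $zd^+$ | $zd'^+$ | $E_{d'j}-E_{dj}$ |

Now combine the same edges differently:

$$S_1=S-yb^++ya'^--zc^-+zd'^+,$$
$$S_2=S-ya^-+yb'^+-zd^++zc'^- .$$

Each has one improper path of either type, so both are frames. By the table, $w(S_1)+w(S_2)=2w(S)$. Hence both are optimal, and both have nonnegative images.

Moreover, $\pi(S_1)+\pi(S_2)$ equals $2\pi(S)$ plus the four changes in the table. Columns $a$ and $a'$ of this sum vanish outside row $i$, so the same holds for $\pi(S_1)$. Neither $a^-$ nor $a'^-$ is an end of $S_1$, so both columns have sum 1. Row $i$ of $\pi(S_1)$ then has sum at least 2, contrary to Lemma 7.

Thus (2) can hold with $m\le2n-2$ for only finitely many $n$. Together with the construction in Section 2, this establishes our result.

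**Theorem.** *There is an $n_0$ such that, for every $n\ge n_0$, the minimum size of a smooth transformation of the asymmetric TSP on $n$ cities into a symmetric TSP is exactly $2n-1$. The minimum is attained by an affine transformation.*

## 7. Remarks

We used only (2), so the result has a polyhedral form. For $n\ge n_0$, the least $m$ for which $P_n$ is an affine image of a face of the symmetric TSP polytope on $m$ nodes is $2n-1$. The map need not be injective, and it may send vertices to fractional points.

Sections 3 to 5 assume only $m\le2n$. Lemmas 5 and 7 therefore also show that the construction of [5] is asymptotically unique. In any affine transformation with at most $2n$ nodes, all but $o(n)$ cities have two nodes of their own. For almost all pairs $i,j$, the weight of $i^+j^-$ is $c_{ij}$ plus node potentials that are affine in $C$.

The transformation has to be correct only near $J$. No node can therefore be saved by restricting to instances that satisfy the triangle inequality, or whose weights all lie within a factor $1+\epsilon$ of each other.

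We have not computed $n_0$. The theorem does not cover reductions that call a symmetric solver several times, or transformations that are not differentiable at $J$. Some restriction is unavoidable, as a transformation could otherwise begin by solving the instance. Finally, the size $2n-2$ mentioned in [5] for 1-tree algorithms is consistent with the theorem, because that instance retains one asymmetric node.
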